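\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathscr{X}}
\newcommand{\RAT}{\mathrm{RAT}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\CER}{\mathrm{CER}}
\newcommand{\bt}{\blacktriangleright}
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textit{Proof of #1.}}\ }
\newcommand{\step}[1]{\smallskip\noindent\textbf{\textit{#1.}}\ }

\title{Preference-free limited attention:\\ Exact conditions and impossibility results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\cite{CP} represent four models of choice as special cases of limited attention. In three of their representations, the conditions on consideration involve the decision maker's preference. For choices from all menus of a set of $n$ alternatives, we determine which of the four models can be obtained from conditions on the attention filter alone. We characterize the attention filters that yield a shortlisting under every preference, and so obtain the weakest preference-free condition under which the equivalence with shortlisting holds. We also characterize those that yield a list rational choice under every preference. If $n\geq 4$, neither list rationality nor general temptation has a preference-free representation. Their largest submodels that have one contain respectively $2^{n^2/4+O(n\log n)}$ out of $2^{n^2/2+O(n\log n)}$ choices, and $2^{\Theta(n^2)}$ out of $2^{\Theta(n^2\log n)}$ choices.
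\end{abstract}

\section*{Introduction}

The model of \cite{MNO} divides a decision into two parts. An attention filter determines what the decision maker (DM) notices, and a preference determines what she takes among the items noticed. The division is most useful when each part can vary separately. For example, a shop display may impose one filter on customers with different tastes, and we would like to know what their choices have in common.

\cite{CP} prove that four models, none of which mentions attention, coincide with subclasses of limited attention. These are rationalizability, shortlisting and list rationality \citep{Yildiz}, and general temptation \citep{RS}, which is equivalent to the conspicuity model of \cite{KMS}. For shortlisting, their conditions concern the filter only, and they regard this as a desirable feature. In the other three cases, whether a filter is admissible depends on the preference it is paired with. Two questions follow. Can the preference be removed from these conditions? And what is the weakest condition on a filter that guarantees each kind of behavior?

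We answer the first question for all four models, and the second for all of them except temptation. Call an attention filter \textit{safe} for a model if it produces a choice in that model under every preference. On a finite set of $n$ alternatives, with all menus observed, our results are the following.
\begin{itemize}
\item Theorem~\ref{T:SL} describes all filters that are safe for shortlisting. This strengthens Theorem~1 of \cite{CP}: for $n\geq3$ their equivalence holds for a strictly larger class of attention filters, which cannot be enlarged further.
\item Theorem~\ref{T:LR} describes all filters that are safe for list rationality. By Theorem~\ref{T:LRcore}, they generate the whole model only if $n\leq3$. The number of choices they generate is the square root of the size of the model, up to a factor $2^{O(n\log n)}$.
\item By Theorem~\ref{T:CER}, the filters that are safe for temptation also generate the whole model only if $n\leq 3$. They generate $2^{\Theta(n^2)}$ of its $2^{\Theta(n^2\log n)}$ choices.
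\end{itemize}
The impossibility results cover every possible condition on attention filters, including conditions that refer to an exogenous list or salience ranking. Hence the appearance of the preference in Theorems~2 and~4 of \cite{CP} is unavoidable. Finally, every filter that is safe for list rationality is safe for temptation (Theorem~\ref{T:nest}), although the two models are not nested.

\textit{Related literature.--} The closest work is \cite{CP}. Other papers, such as \cite{LMNO}, fix a preference-free property of consideration and derive its behavioral content. We instead fix the behavior and look for all filters that guarantee it. Shortlisting is the transitive case of the method of \cite{MM}, and it is studied by \cite{AK} and \cite{Horan}. From \cite{Horan} we take the idea of reading its two rationales from choices on small menus, and from \cite{Yildiz} the idea of reading positions in a list from choices. Lemma~\ref{L:models} reproves the facts of this kind that we need. Our filters are built from the stable sets of \cite{vNM}. The lower bound in Theorem~\ref{T:CER} uses choices with psychological constraints, which come from \cite{MO} and \cite{KMS}. \cite{GPW} compare the size of bounded rationality models with the number of all choices, whereas we compare a model with its preference-free part.

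Section~\ref{S:prelim} fixes notation, and Section~\ref{S:main} states the main results. Section~\ref{S:rel} compares the classes of safe filters, and Section~\ref{S:conc} mentions what remains open. Proofs are deferred to the Appendix.

\section{Preliminaries}\label{S:prelim}

Let $X$ be a set of $n\geq1$ alternatives, and let $\X$ be the family of its nonempty subsets, called \textit{menus}. A \textit{choice function}, or \textit{choice}, selects an item $c(A)\in A$ from each $A\in\X$. We drop braces when no confusion arises, as in $A\cup x$ and $c(xy)$. A \textit{preference} is a strict linear order on $X$. For a strict partial order $P$, the set of $P$-maximal items of $A$ is $\max(A,P)$, which we identify with its only element when $P$ is linear. Logarithms are in base $2$.

\begin{definition}
A choice function $c$
\begin{enumerate}[\rm(i)]
\item is \textit{rationalizable} ($\RAT$) if it maximizes a strict linear order;
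\item is a \textit{shortlisting} ($\SL$) if $c(A)=\max(\max(A,P),\bt)$ for all $A$, for some strict partial order $P$ and strict linear order $\bt$; we then say that $(P,\bt)$ \textit{describes} $c$;
\item is \textit{list rational} ($\LR$) if $X$ can be arranged in a list so that $c(A)=c(\{c(A\setminus y),y\})$ whenever $|A|\geq2$ and $y$ is the last item of $A$;
\item has a \textit{conspicuity based endogenous reference representation} ($\CER$) if there are strict linear orders $\gg$ and $(\rhd_z)_{z\in X}$ such that $c(A)=\max(A,\rhd_{\max(A,\gg)})$ for all $A$.
\end{enumerate}
Each acronym also denotes the corresponding set of choice functions on $X$.
\end{definition}

By \citet[Theorem~2]{CP}, a choice function has a general temptation representation in the sense of \cite{RS} if and only if it belongs to $\CER$. We therefore work with $\CER$ only.

\begin{definition}[\citealp{MNO}]
An \textit{attention filter}, or \textit{filter}, is a map $\Gamma\colon\X\to\X$ such that $\Gamma(A)\subseteq A$, and $\Gamma(A\setminus x)=\Gamma(A)$ whenever $x\in A\setminus\Gamma(A)$. Together with a preference $\rhd$, it \textit{generates} the choice $c_{\Gamma,\rhd}(A)=\max(\Gamma(A),\rhd)$.
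\end{definition}

For distinct $x$ and $y$, we say that $x$ \textit{beats} $y$ if $c(xy)=x$. An item $x\in A$ is a \textit{switcher at} $A$ if $x\neq c(A)\neq c(A\setminus x)$. If $c=c_{\Gamma,\rhd}$, every switcher at $A$ belongs to $\Gamma(A)$. If $c\in\CER$, every switcher at $A$ equals $\max(A,\gg)$ in every representation of $c$.

\section{Preference-free limited attention}\label{S:main}

A condition on filters that does not involve the preference is just a family of filters, each of which may be paired with any preference.

\begin{definition}
Let $M$ be a set of choice functions on $X$. A \textit{preference-free representation} of $M$ is a family $\mathcal F$ of attention filters such that
\[
M=\{c_{\Gamma,\rhd}:\Gamma\in\mathcal F,\ \rhd\text{ a preference}\}.
\]
An attention filter $\Gamma$ is \textit{$M$-safe} if $c_{\Gamma,\rhd}\in M$ for every preference $\rhd$. The \textit{core} $M^\circ$ is the set of choices generated by $M$-safe filters.
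\end{definition}

A family that generates only choices in $M$ consists of $M$-safe filters. Thus $M^\circ$ is the largest subset of $M$ with a preference-free representation, and $M$ itself has one if and only if $M^\circ=M$. Safety allows the primitives of the model, such as the list or the conspicuity order, to change arbitrarily with $\rhd$. The requirement that $\Gamma$ be an attention filter is essential, since otherwise $\Gamma(A)=\{c(A)\}$ would reproduce any $c$ under all preferences.

We describe safe filters through their values on pairs. Given $\Gamma$ and distinct $x,y$, we say that $x$ \textit{shades} $y$, and write $x\succ y$, if $\Gamma(xy)=\{x\}$. For any asymmetric relation $\succ$, two distinct items are \textit{tied}, written $x\sim y$, if neither $x\succ y$ nor $y\succ x$. We write $x\succsim y$ if $x\succ y$ or $x\sim y$. A relation between sets, such as $C\succ C'$, is meant to hold for all their members. A \textit{triangle} is a set $\{p,q,r\}$ with $p\succ q\succ r\succ p$.

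\begin{definition}
An asymmetric relation $\succ$ is \textit{almost acyclic} if $X$ can be partitioned into \textit{blocks}, each a singleton or a triangle, such that any two distinct blocks satisfy $C\succ C'$, $C'\succ C$, or $C\sim C'$, and $\succ$ has no cycle among blocks.

In this case, let $\succ_A$ be the restriction of $\succ$ to the menu $A$, with the arcs of every triangle contained in $A$ deleted. The \textit{stable filter} $K_\succ$ assigns to $A$ the set $K_\succ(A)\subseteq A$ such that
\begin{enumerate}[\rm(i)]
\item no two members of $K_\succ(A)$ are related by $\succ_A$, and
\item for each $y\in A\setminus K_\succ(A)$ there is $x\in K_\succ(A)$ with $x\succ_A y$.
\end{enumerate}
\end{definition}

Apart from triangles, an item is overlooked exactly when it is shaded by an item that is itself noticed.

\begin{lemma}\label{L:stable}
If $\succ$ is almost acyclic, then $K_\succ$ is a well-defined attention filter whose shading relation is $\succ$. If $\succ$ is a strict partial order, then $K_\succ(A)=\max(A,\succ)$ for all $A$.
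\end{lemma}

\subsection{Shortlisting}

\citet[Theorem~1 and Lemma~3]{CP} represent $\SL$ by \textit{optimal} attention filters, and show that these are the maps $\max(\cdot,P)$ with $P$ a strict partial order. Transitivity of shading turns out to be more than is needed. Say that $w$ \textit{outranks} $z$ if every item shaded by $z$ is shaded by $w$, and every item that shades $w$ also shades $z$.

\begin{theorem}\label{T:SL}
An attention filter is $\SL$-safe if and only if it equals $K_\succ$ for an almost acyclic relation $\succ$ such that
\begin{itemize}
\item[\rm(S1)] no member of a triangle is tied with any item, and
\item[\rm(S2)] if $x\succ z\succ y$, $x\sim y$, and $w\sim z$, then $x\succ w\succ y$ or $w$ outranks $z$.
\end{itemize}
\end{theorem}

Condition (S2) tolerates a failure of transitivity through $z$, provided that each item tied with $z$ can either replace $z$ in that failure or outranks it. Partial orders satisfy both conditions vacuously. So does any relation that linearly orders $X\setminus y$, and in which $y$ shades nothing and is shaded by an arbitrary set of items. For $n\geq 3$ some of these relations are not transitive. We obtain:

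\begin{corollary}\label{C:SL}
A choice function is a shortlisting if and only if it is generated by a stable filter satisfying {\rm(S1)} and {\rm(S2)}. This family of filters contains every preference-free representation of $\SL$. For $n\geq3$ it strictly contains the optimal attention filters.
\end{corollary}

The case of rational choice is elementary, and we include it for completeness.

\begin{corollary}\label{C:RAT}
An attention filter is $\RAT$-safe if and only if it equals $\max(\cdot,\succ)$ for a strict weak order $\succ$. In particular, $\RAT^\circ=\RAT$.
\end{corollary}

\subsection{List rationality}

The competitive filters of \citet[Theorem~4]{CP} are subject to a condition on the most preferred item of each menu. The weakest condition that guarantees list rationality without mentioning the preference is the following.

\begin{theorem}\label{T:LR}
An attention filter is $\LR$-safe if and only if it equals $K_\succ$ for an almost acyclic relation $\succ$ such that
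\begin{itemize}
\item[\rm(L)] if $u\succ v$, $x\sim u$, $x\sim v$, and $x\succ z$, then $v\succ z$.
\end{itemize}
\end{theorem}

When there are no triangles, the proof builds the list from its end. Among the remaining items that shade no remaining item, the least preferred one is placed last. Agents who share a safe filter may therefore act as if they followed different lists. Even with this freedom, safe filters miss most of the model.

\begin{theorem}\label{T:LRcore}
List rationality has a preference-free representation if and only if $n\leq3$. Moreover, for every $n$,
\[
2^{\lfloor n^2/4\rfloor}\leq|\LR^\circ|\leq n^{4n}\,2^{n^2/4}
\qquad\text{and}\qquad
2^{\binom n2}\leq|\LR|\leq n!\,2^{\binom n2}.
\]
\end{theorem}

\subsection{Temptation and conspicuity}

Safe filters for $\CER$ need not be stable. Fix a linear order $\gg$ and, for each item $r$, a set $I_r$ of items below $r$ in $\gg$. Let
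\begin{equation}\label{E:PC}
\Gamma(A)=\{r\}\cup(A\cap I_r),\qquad\text{where } r=\max(A,\gg).
\end{equation}
Here the most conspicuous item determines what else is noticed, as in the psychologically constrained choices of \cite{KMS}. Removing an unnoticed item changes neither $r$ nor $A\cap I_r$, so $\Gamma$ is an attention filter. It is $\CER$-safe: let $\rhd_r$ rank $I_r\cup r$ according to $\rhd$, and above all other items.

There are other $\CER$-safe filters. The next result shows that they multiply the logarithm of the number of choices by at most a constant.

\begin{theorem}\label{T:CER}
The model $\CER$, equivalently general temptation, has a preference-free representation if and only if $n\leq3$. Moreover,
\[
\binom n2\leq\log|\CER^\circ|=O(n^2)
\qquad\text{and}\qquad
\log|\CER|=\tfrac12n^2\log n+O(n^2).
\]
\end{theorem}

Table~\ref{Tab} collects the results of this section.

\begin{table}[ht]
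\centering
\begin{tabular}{|c|c|c|c|}
\hline
Model $M$ & $M$-safe filters & $M^\circ=M$ & $\log(|M|/|M^\circ|)$\\
\hline
$\RAT$ & maximizers of a weak order & always & $0$\\
\hline
$\SL$ & stable, with (S1) and (S2) & always & $0$\\
\hline
$\LR$ & stable, with (L) & iff $n\leq3$ & $n^2/4+O(n\log n)$\\
\hline
$\CER$ & include those in \eqref{E:PC} & iff $n\leq3$ & $(n^2\log n)/2+O(n^2)$\\
\hline
\end{tabular}
\caption{Safe filters, and the loss caused by removing the preference from the conditions on attention.}
\label{Tab}
\end{table}

\section{Relationships between safe filters}\label{S:rel}

\cite{CP} show that, in general, none of $\SL$, $\LR$, and $\CER$ contains another. Passing to cores produces an inclusion.

\begin{theorem}\label{T:nest}
Every $\LR$-safe attention filter is $\CER$-safe. Hence $\LR^\circ\subseteq\CER^\circ$.
\end{theorem}

The examples below show that no other inclusion between the three classes of safe filters holds in general. Pairs that are not mentioned are tied.

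\begin{description}
\item[SL-safe only.] Let $\Gamma=K_\succ$, where $a_1\succ a_2$, $b_1\succ b_2\succ b_3$, and $b_1\succ b_3$. This is a partial order, so $\Gamma$ is $\SL$-safe. Under $a_2\rhd b_3\rhd b_1\rhd a_1\rhd b_2$, the item $a_1$ is a switcher at $\{a_1,a_2,b_1,b_2\}$, and $b_2$ is a switcher at $\{a_1,b_2,b_3\}$. A conspicuity order would need $a_1\gg b_2\gg a_1$. Thus $\Gamma$ is not $\CER$-safe, and hence not $\LR$-safe.

\item[LR-safe and CER-safe, not SL-safe.] Let $\Gamma=K_\succ$, where $x\succ z\succ y$ and $x\succ w$. Only $w$ and $y$ are tied with two items, and they shade nothing, so (L) holds. Condition (S2) fails because $w$ does not shade $y$.

\item[CER-safe only.] On $\{x,y,z\}$, let $\Gamma(yz)=\{y\}$, and $\Gamma(A)=A$ for all other menus. This filter has the form \eqref{E:PC}, and it is not stable.
\end{description}

\section{Concluding remarks}\label{S:conc}

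The four equivalences of \cite{CP} are of two kinds. Every rationalizable choice and every shortlisting can be attributed to an attention filter that would produce the same type of behavior in any DM. For list rationality and temptation, this is possible only for a fraction of the model that vanishes as $n$ grows. For each remaining choice, every filter that explains it leaves the model under some other preference.

Two problems remain open. We have not classified the $\CER$-safe filters, and we have determined $\log|\CER^\circ|$ only up to a constant factor. It would also be useful to characterize $\LR^\circ$ and $\CER^\circ$ by axioms on observed choices.

\section*{Appendix: proofs}

Two observations are used throughout. First,
\begin{equation}\label{E:top}
\text{if } x=\max(A,\rhd),\text{ then }\ x\in\Gamma(A)\iff c_{\Gamma,\rhd}(A)=x.
\end{equation}
So whether the best item of a menu is chosen does not depend on how the others are ranked, and two filters that generate the same choice under each preference are equal. Second, the four models are preserved by restriction to a subset of $X$. Since any order on a subset extends to $X$, safety and membership in the core are also preserved. We may thus specify a preference only on the items under discussion.

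\proofof{Lemma~\ref{L:stable}}
The relation $\succ_A$ is acyclic. Enumerate $A$ so that $x$ precedes $y$ whenever $x\succ_A y$. The definition says that $y\in K_\succ(A)$ if and only if no earlier $x\in K_\succ(A)$ satisfies $x\succ_A y$. This gives existence and uniqueness. It also shows that a triangle contained in $A$ lies inside $K_\succ(A)$ or is disjoint from it.

Let $v\in A\setminus K_\succ(A)$. On $A\setminus v$, the relations $\succ_{A\setminus v}$ and $\succ_A$ differ by at most one arc, which joins the other two members of a triangle containing $v$. Both lie outside $K_\succ(A)$. Hence $K_\succ(A)$ satisfies (i) and (ii) in $A\setminus v$, and $K_\succ(A\setminus v)=K_\succ(A)$. The claim about pairs is immediate. For a strict partial order, $\max(A,\succ)$ satisfies (i) and (ii). \qed

\bigskip
The proofs of Theorems~\ref{T:SL} and~\ref{T:LR} share four lemmas. Given a choice $c$, we write $[w;z,y]$ if $w$ beats $z$, $z$ beats $y$, $y$ beats $w$, and $c(wzy)=w$. A triple whose pairwise choices form a cycle is \textit{cyclic}, and it has exactly one labelling of this form.

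\begin{lemma}\label{L:models}
\begin{enumerate}[\rm(i)]
\item If $(P,\bt)$ describes $c$ and $[w;z,y]$, then $zPy$ and $y\bt w\bt z$.
\item If $c\in\SL$ and $x\in A$, then $c(A)=x$ if and only if for every $y\in A$ that beats $x$ there is $z\in A$ with $[x;z,y]$.
\item If $[w;z,y]$, then $w$ comes after $z$ and $y$ in every list that rationalizes $c$.
\item Two shortlistings that agree on menus of size at most three are equal. The same is true of two list rational choices.
\end{enumerate}
\end{lemma}

\begin{proof}
In a shortlisting, $u$ beats $v$ if and only if either $uPv$, or $u,v$ are $P$-unrelated and $u\bt v$.

(i) Since $w$ is chosen from the triple, $yPw$ fails. As $y$ beats $w$, they are $P$-unrelated and $y\bt w$. Thus $y$ is not $P$-maximal in the triple, and $zPy$. Now $wPz$ would give $wPy$. Since $w$ beats $z$, we get $w\bt z$.

(ii) Let $c(A)=x$, and let $y\in A$ beat $x$. As in (i), $x$ and $y$ are $P$-unrelated and $y\bt x$. So $zPy$ for some $z\in\max(A,P)$, and $z\neq x$. Then $x$ and $z$ are $P$-unrelated and $x\bt z$, which gives $[x;z,y]$. Conversely, suppose the condition holds. By (i), each $y\in A$ that beats $x$ is not $P$-maximal in $A$. Nor does it satisfy $yPx$, because $x$ is chosen from a triple containing $y$. Thus $x\in\max(A,P)$, and $x$ beats all other members of this set. Hence $c(A)=x$.

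(iii) In a cyclic triple each item beats the winner between the other two, so the last one is chosen.

(iv) For shortlistings, apply (ii). Let $c,c'$ be rationalized by lists $f,f'$, and argue by induction on $|A|$. Let $y$ be the last item of $A$ in $f'$. In the restriction of $f$ to $A$, move $y$ to the end by exchanging it repeatedly with its successor $z$. An exchange can alter the outcome only if some items precede $y$ and $z$, and their winner $s$ forms a cyclic triple with $y$ and $z$. In that triple $z$ is last in $f$ and $y$ is last in $f'$. By (iii), $c(syz)=z$ and $c'(syz)=y$, which is excluded. So the outcome never changes, and $c(A)=c(\{c(A\setminus y),y\})=c'(\{c'(A\setminus y),y\})=c'(A)$.
\end{proof}

Every asymmetric relation on at most three items is almost acyclic. Call a filter \textit{locally stable} if, on each menu $B$ with $|B|\leq3$, it agrees with the stable filter of its shading relation restricted to $B$. Stable filters are locally stable.

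\begin{lemma}\label{L:triples}
Every $\SL$-safe or $\LR$-safe filter is locally stable. If $\Gamma$ is locally stable and $c=c_{\Gamma,\rhd}$, then $[w;z,y]$ holds if and only if one of the following does:
\begin{itemize}
\item[\rm(T1)] $z\succ y$, $w\sim z$, $w\rhd z$, and $y$ beats $w$;
\item[\rm(T2)] $w\succ z\succ y\succ w$, and $w$ is the $\rhd$-best of the three.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma$ be safe and $|B|=3$. If $\Gamma(B)$ is a singleton, its element shades the other two. If it is a pair, that pair is tied. Hence $\Gamma(B)=B$ when $B$ is a triangle.

Suppose $B$ is not a triangle. In both models, an item that beats all others in a menu is chosen from it. Let $x$ be unshaded in $B$. If $x$ is ranked first, it beats the others, so $x\in\Gamma(B)$. If $x\succ z\in B$, rank $z$ first and $x$ second. Again $x$ beats the others, so $z\notin\Gamma(B)$ by \eqref{E:top}. The only item not yet covered is $y$ in the pattern $x\succ z\succ y$, $x\sim y$. There $z\notin\Gamma(B)$, so $\Gamma(B)=\Gamma(xy)=\{x,y\}$. This proves local stability.

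In a cyclic triple, not all pairs are tied, and no item shades or is shaded by both others. So the triple is a triangle, which gives (T2), or it can be labelled with $z\succ y\succsim w$ and $w\sim z$. In the latter case its consideration set is $\{w,z\}$. It is cyclic exactly when $y$ beats $w$ and $w\rhd z$, and then $w$ is chosen.
\end{proof}

\begin{lemma}\label{L:defend}
Let $c$ be generated by a stable filter $K_\succ$ and a preference $\rhd$. If $c(A)=x$ and $y\in A$ beats $x$, then $[x;z,y]$ for some $z\in A$.
\end{lemma}

\begin{proof}
If $y\in K_\succ(A)$, then $x\rhd y$, so $y\succ x$. Thus $x$ and $y$ lie in a triangle contained in $K_\succ(A)$, and (T2) applies. Otherwise $z\succ_A y$ for some $z\in K_\succ(A)$, and $z\neq x$. If $x$ and $z$ lay in a triangle contained in $K_\succ(A)$, that whole block would shade $y$, contrary to the fact that $y$ beats $x$. Hence $x\sim z$ and $x\rhd z$, and (T1) applies.
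\end{proof}

An \textit{induced cycle} is a cycle of $\succ$ of length at least four whose nonconsecutive items are tied.

\begin{lemma}\label{L:triangles}
Let $\Gamma$ be $\SL$-safe or $\LR$-safe. For each triangle $C$ and each $w\notin C$, we have $w\succ C$, $C\succ w$, or $w\sim C$. The last case is impossible if $\Gamma$ is $\SL$-safe. If $\succ$ has no induced cycle, then it is almost acyclic.
\end{lemma}

\begin{proof}
Give an item $p\in C$ the value $1$, $0$, or $-1$ according as $w\succ p$, $w\sim p$, or $p\succ w$. If the values are not constant, they strictly decrease along some arc $p\succ q$ of $C$. Let $r$ be the third item of $C$. We exclude the three possible cases by Lemmas~\ref{L:models} and~\ref{L:triples}.

\textit{Case $w\succ p$ and $q\succ w$.} Under $r\rhd p\rhd q\rhd w$ we have $[r;p,q]$ and $[p;q,w]$. For $\SL$, this gives $q\bt r\bt p\bt q$. For $\LR$, the list of $C\cup w$ ends with $p,r$, and $r$ is chosen from $C\cup w$. Under $r\rhd q\rhd p\rhd w$ we have $[r;p,q]$ and $[q;w,p]$. Now the list ends with $q,r$, and $q$ is chosen. This contradicts \eqref{E:top}.

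\textit{Case $w\sim p$ and $q\succ w$.} Under $w\rhd p\rhd q\rhd r$ we have $[w;p,q]$ and $[p;q,r]$. For $\SL$, this gives $q\bt w\bt p\bt q$. For $\LR$, the list ends with $p,w$, and $w$ is chosen. Under $w\rhd q\rhd p\rhd r$ we have $[w;p,q]$ and $[q;r,p]$. The list ends with $q,w$, and $q$ is chosen, contradicting \eqref{E:top}.

\textit{Case $w\succ p$ and $w\sim q$.} Under $r\rhd q\rhd w\rhd p$ we have $[q;w,p]$ and $[r;p,q]$, which for $\SL$ give $p\bt q\bt r\bt p$. Under $p\rhd q\rhd w\rhd r$ we have $[q;w,p]$ and $[p;q,r]$, which for $\LR$ place each of $p,q$ after the other.

So the values are constant. If $w\sim C$, then $q\rhd w\rhd p\rhd r$ gives $[w;p,q]$ and $[q;r,p]$. For $\SL$ this yields $q\bt w\bt p\bt q$, which is impossible.

Distinct triangles $C,C'$ are disjoint. Otherwise, following the arcs of $C'$ out of $C$ and back, we find $q',r'\in C'\setminus C$ with $C\succ q'$ and $r'\succ C$. An item of $C\setminus C'$ then shades one member of $C'$ and is shaded by another, which we have excluded. Take as blocks the triangles and the remaining singletons. Any two blocks are uniformly related. If there were a cycle among blocks, representatives of a shortest one would form an induced cycle, or a triangle that is not a block.
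\end{proof}

\proofof{Theorem~\ref{T:SL}}

\step{If part}
Fix $\rhd$, and let $c$ be generated by $K_\succ$ and $\rhd$. Let $R$ consist of the edges $yRw$ and $wRz$, for all triples with $[w;z,y]$. We first prove that $R$ is acyclic.

An edge arising from (T1) ends at an item that has a tie, and by (S1) this item is in no triangle. The only edges ending in a given triangle are therefore its two (T2) edges, which form a path. So no cycle of $R$ meets a triangle.

On the items outside triangles, define two kinds of edges. The pair $(a,b)$ is \textit{soft} if $a\succ b$, and $x\succ a$ and $x\sim b$ for some $x\in X$. It is \textit{level} if $a\sim b$ and $a$ does not outrank $b$. Consider the edges between such items that arise from (T1). The edge $(w,z)$ is level, since $z$ shades $y$ and $w$ does not. If $y\succ w$, the edge $(y,w)$ is soft, with $x=z$. If $y\sim w$, it is level, since $z$ shades $y$ but not $w$. The level edges of $R$ agree with $\rhd$, so a cycle of $R$ must contain a soft edge.

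Suppose that some closed walk of soft and level edges contains a soft edge, and take a shortest one. Let $(z,y)$ be a soft edge on it, with $x\succ z$ and $x\sim y$, and let $(w,z)$ be the preceding edge. If $(w,z)$ is level, then (S2) gives $x\succ w\succ y$. So $(w,y)$ is soft, and the walk can be shortened. Thus each soft edge is preceded by a soft edge, and all edges are soft. This gives a cycle of $\succ$ outside the triangles, a contradiction. Hence $R$ is acyclic.

Extend $R$ to a strict linear order $\bt$. Let $uPv$ if $u$ beats $v$ and $v\bt u$.\footnote{Splitting pairwise comparisons into two rationales by means of a linear order is a known device; see \cite{Yildiz} and \cite{HS}.} Suppose $uPv$ and $vPs$, so that $s\bt v\bt u$. If $s$ beats $u$, the triple is cyclic. By the definition of $R$, the $\bt$-first item of a cyclic triple beats the $\bt$-second. But $s$ does not beat $v$. So $u$ beats $s$, and $uPs$. Thus $P$ is a strict partial order.

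Let $x=c(A)$. If $y\in A$ beats $x$, Lemma~\ref{L:defend} gives $z\in A$ with $[x;z,y]$. Then $y\bt x\bt z$, so $zPy$ holds and $yPx$ fails. It follows that $x\in\max(A,P)$, and that $x$ beats every other $v\in\max(A,P)$. Since $xPv$ fails, $x\bt v$. Hence $(P,\bt)$ describes $c$.

\step{Only if part}
Let $\Gamma$ be $\SL$-safe. Lemma~\ref{L:triangles} gives (S1). To prove (S2), let $x\succ z\succ y$, $x\sim y$, and $w\sim z$. All preferences in this argument satisfy $y\rhd x\rhd w\rhd z$. Thus $[y;x,z]$ holds, and $z\bt y\bt x$.

First, $w\succ y$. Otherwise $y$ beats $w$, so $[w;z,y]$ holds and $y\bt w\bt z$, a contradiction. Second, $w\succ x$ fails. Otherwise we could apply the first claim to $w\succ x\succ z$, $w\sim z$, and $y\sim x$, and obtain $y\succ z$.

If $x\succ w$, we are done. Let $x\sim w$. Then $[x;w,y]$ holds, so $x\bt w$, and therefore $z\bt w$. Suppose that $w$ does not outrank $z$. Then either $z\succ t\succsim w$ for some $t$, or $u\succ w$ and $u\sim z$ for some $u$. (If $u\succ w$ and $z\succ u$, take $t=u$.) Since $x\succ z$, $w\succ y$, and $z\succ y$, the item $t$ or $u$ differs from $x,y,w,z$. In the first case rank $t$ first, which gives $[w;z,t]$. In the second case rank $u$ last, which gives $[z;u,w]$. Either way $w\bt z$, a contradiction. This proves (S2).

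Four consecutive items $x\succ z\succ y\succ w$ of an induced cycle would violate the first claim. So $\succ$ is almost acyclic by Lemma~\ref{L:triangles}, and $K_\succ$ is $\SL$-safe by the if part. By Lemma~\ref{L:triples}, $\Gamma$ and $K_\succ$ agree on menus of size at most three. By Lemma~\ref{L:models}(iv), they generate the same choice under each preference. Hence $\Gamma=K_\succ$. \qed

\proofof{Corollary~\ref{C:RAT}}
A $\RAT$-safe filter is $\SL$-safe, so it equals $K_\succ$. No preference produces a cyclic triple. By Lemma~\ref{L:triples}, there is no triangle, and no triple with $z\succ y\succsim w$ and $w\sim z$. The remaining asymmetric relations on three items are strict weak orders. So $\succ$ is a strict weak order, and Lemma~\ref{L:stable} applies. Conversely, breaking the ties of a weak order by $\rhd$ gives a linear order that rationalizes the choice. The filter $\Gamma(A)=A$ generates all of $\RAT$. \qed

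\proofof{Theorem~\ref{T:LR}}
A \textit{sink} is an item that shades nothing.

\step{If part}
Fix $\rhd$, and let $c$ be generated by $K_\succ$ and $\rhd$. The hypotheses pass to subsets of $X$. By induction on $n$, it suffices to find $y$ such that $c(A\cup y)=c(\{c(A),y\})$ for all menus $A\subseteq X\setminus y$.

Suppose there is a sink, and let $y$ be the $\rhd$-worst sink. Put $s=c(A)$. If $y\sim K_\succ(A)$, then $K_\succ(A\cup y)=K_\succ(A)\cup y$, and both sides equal the $\rhd$-better of $s$ and $y$. Otherwise some $k\in K_\succ(A)$ shades $y$. Then $c(A\cup y)=s$, and we must show that $s$ beats $y$. This is clear if $s\succ y$. If $s\sim y$, then $s$ and $k$ lie in different blocks, so $s\sim k$. By (L), every item shaded by $s$ is shaded by $y$. Thus $s$ is a sink, and $s\rhd y$.

Suppose there is no sink. Some block $C$ shades no other block, and it must be a triangle. Let $w\sim C$. By (L), an item shaded by $w$ is shaded by a member of $C$, so it lies in $C$, which is impossible. Then $w$ would be a sink. Hence every item outside $C$ shades $C$. Let $y$ be the $\rhd$-best item of $C$. If $A\not\subseteq C$, then $K_\succ(A\cup y)=K_\succ(A)=K_\succ(A\setminus C)$ and $c(A)\succ y$. If $A=C\setminus y$, then $c(C)=y$ and $y\succ c(A)$. If $A$ is a singleton, there is nothing to prove.

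\step{Only if part}
Let $\Gamma$ be $\LR$-safe. If (L) fails for $u,v,x,z$, these items are distinct and $z\succsim v$. Under $z\rhd v\rhd x\rhd u$ we have $[x;u,v]$ and $[v;x,z]$. Each of $x,v$ then comes after the other, which is impossible. So (L) holds.

Four consecutive items $x\succ z\succ u\succ v$ of an induced cycle of length at least five violate (L). Consider an induced cycle $x_1\succ x_2\succ x_3\succ x_4\succ x_1$, and rank $x_3$ first, so that $[x_3;x_1,x_2]$. If $x_4\rhd x_2$, then $[x_4;x_2,x_3]$. The list of these four items ends with $x_3,x_4$, and $x_3$ is chosen from them. If $x_2\rhd x_4$, then $[x_2;x_4,x_1]$. The list ends with $x_2,x_3$, and $x_2$ is chosen. This contradicts \eqref{E:top}.

By Lemma~\ref{L:triangles}, $\succ$ is almost acyclic, so $K_\succ$ is $\LR$-safe. Lemmas~\ref{L:triples} and~\ref{L:models}(iv) give $\Gamma=K_\succ$, as before. \qed

\proofof{Theorem~\ref{T:LRcore}}

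\step{The threshold}
If $n\leq3$, a list rational choice is rationalizable or has a cyclic triple. In the first case it is generated by full attention. In the second it is generated by the stable filter of a triangle, with $c(X)$ ranked first. Both filters satisfy (L).

Let $n\geq4$, and take a list rational choice whose list contains $a,b,d,e$ in this order, where $a$ beats $b$ and $e$, $b$ beats $d$ and $e$, $d$ beats $a$, and $e$ beats $d$. Then $c(abde)=e$, and $b$ beats $e$. In this menu $e$ beats only $d$, which does not beat $b$. By Lemma~\ref{L:defend} and Theorem~\ref{T:LR}, $c\notin\LR^\circ$.

\step{The size of the model}
A list rational choice is determined by its list and its pairwise choices, and the latter are arbitrary. This gives the bounds on $|\LR|$.

\step{The lower bound}
Split $X$ into sets $Y$ and $Z$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\succ$ order $Z$ linearly, and let the items of $Y$ be pairwise tied. For each $(z,y)\in Z\times Y$, choose freely between $z\succ y$ and $z\sim y$. The relation is acyclic. An item that shades something lies in $Z$, and the items tied with it are pairwise tied, so (L) holds. Under a preference that ranks $Y$ above $Z$, different relations give different pairwise choices. Hence $|\LR^\circ|\geq2^{\lfloor n^2/4\rfloor}$.

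\step{The upper bound}
First let $\succ$ be acyclic and satisfy (L). Removing all sinks repeatedly, we partition $X$ into nonempty layers $Y_1,\dots,Y_m$, where $Y_i$ is the set of sinks of the restriction to $X_i=Y_1\cup\dots\cup Y_i$. The items of $Y_i$ are pairwise tied. By a \textit{component} of $X_i$ we mean a connected component of the graph of ties on $X_i$.

For $y\in Y_i$ and a component $Q$ of $X_{i-1}$, either $Q\succ y$ or $Q\sim y$. Otherwise there are $k\sim s$ in $Q$ with $k\succ y$ and $s\sim y$. By (L), $s$ is then a sink of $X_i$, contrary to $s\notin Y_i$.

Say that $Q$ is \textit{absorbed} at step $i$ if it is tied with some item of $Y_i$, and let $k_i$ be the number of such components. They merge with $Y_i$ into one new component of $X_i$. The other components persist, and they shade $Y_i$. So $m$ components are created in all, each is absorbed at most once, and the last is never absorbed. With $h=\max_i|Y_i|$, we obtain
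\[
\sum_i k_i\leq m-1\leq n-h,
\qquad\text{and so}\qquad
\sum_i k_i|Y_i|\leq h(n-h)\leq n^2/4 .
\]
The relation $\succ$ can be recovered from the layer of each item, the step (if any) at which each created component is absorbed, and one bit for each pair consisting of an item of $Y_i$ and a component absorbed at step $i$. Hence there are at most $n^n\cdot n^n\cdot2^{n^2/4}$ acyclic relations satisfying (L).

An almost acyclic relation is determined by its oriented triangles, for which there are at most $n^n$ possibilities, and by its restriction to a fixed representative of each block. This restriction is acyclic and inherits (L). Since there are $n!\leq n^n$ preferences, Theorem~\ref{T:LR} gives $|\LR^\circ|\leq n^{4n}2^{n^2/4}$. \qed

\proofof{Theorem~\ref{T:CER}}
The upper bound rests on finding an item whose triples have a short description. A triple $B=\{r,a,b\}$ is \textit{regular at} $r$ if
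\[
\Gamma(B)=
\begin{cases}
\Gamma(ab) & \text{when } a\succ r \text{ or } b\succ r,\\
\{r\}\cup\{x\in B:x\sim r\} & \text{otherwise.}
\end{cases}
\]
The value of $\Gamma$ on such a triple is determined by its values on pairs.

\begin{lemma}\label{L:peel}
If $\Gamma$ is $\CER$-safe, there are $r\in V\subseteq G\subseteq X$ and $H\subseteq X\setminus r$, with $|H|\leq2$, such that every triple $B$ containing $r$ and disjoint from $H$ satisfies the following:
\begin{enumerate}[\rm(i)]
\item if $B\cap V=\{r\}$, then $B$ is regular at $r$;
\item if $|B\cap V|\geq2$, then $\Gamma(B)=B\cap G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\Gamma(X)$. Call a menu $A$ \textit{deviant} if $A\cap G\neq\varnothing$ and $\Gamma(A)\neq A\cap G$. If no menu is deviant, take $V=G$, $H=\varnothing$, and any $r\in G$. Then (ii) is immediate. In (i), $r$ shades the other two items and $\Gamma(B)=\{r\}$, so $B$ is regular.

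Otherwise let $A$ be a deviant menu of maximum size, and let $V=X\setminus A$, which is nonempty. For $v\in V$ we have $\Gamma(A\cup v)=(A\cup v)\cap G$. If $v\notin G$, removing $v$ would give $\Gamma(A)=A\cap G$. Hence $V\subseteq G$. Fix any $r\in V$.

If some $t\in A\cap G$ lies outside $\Gamma(A)$, let $H=\{t\}$. If not, pick $u\in\Gamma(A)\setminus G$ and any $t\in A\cap G$, and let $H=\{u,t\}$. Call a preference \textit{adapted} if it begins with $t$ in the first case, and with $u,t$ in the second. Under an adapted preference, $c(A)\neq t$, whereas $c(A\cup v)=t$ for all $v\in V$. So each $v\in V$ is a switcher at $A\cup v$, and every representation of $c$ satisfies
\begin{equation}\label{E:VA}
V\gg A.
\end{equation}

(i) Let $B=\{r,a,b\}$ with $a,b\in A\setminus H$, and put $S=\Gamma(B)$. We claim that $\Gamma(rb)=S\setminus a$ whenever $S\neq\{a\}$. Suppose not. If some item of $S\setminus a$ is missing from $\Gamma(rb)$, rank it first in $B$. Otherwise rank an item of $\Gamma(rb)\setminus S$ first and an item of $S\setminus a$ second. In both cases $a$ is a switcher at $B$. Since $B\cap H=\varnothing$, this ranking extends to an adapted preference. Then $a\gg r$, contradicting \eqref{E:VA}. Symmetrically, $\Gamma(ra)=S\setminus b$ whenever $S\neq\{b\}$.

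If $r\in S$, it follows that neither $a$ nor $b$ shades $r$, and that $S$ consists of $r$ and the items of $B$ tied with it. If $r\notin S$, then $S=\Gamma(ab)$, and each item of $S$ shades $r$. So $B$ is regular at $r$.

(ii) Let $D=(A\setminus t)\cup(B\cap V)$. Then $B\subseteq D$, $|D|>|A|$, and $D$ meets $G$. Hence $\Gamma(D)=D\cap G$. Given $g\in B\cap G$, take an adapted preference in which $H$ is followed by the items of $B\setminus G$, and then by $g$. Since $t\notin D$ and $u\notin G$, we have $c(D)=g$. By \eqref{E:VA}, $\max(D,\gg)$ lies in $B$. So $B$ and $D$ have the same most conspicuous item, and $c(B)=g$. Thus $g\in\Gamma(B)$, and no item of $B\setminus G$ is in $\Gamma(B)$. As $g$ was arbitrary, $\Gamma(B)=B\cap G$.
\end{proof}

\step{The upper bound}
Let $N_n$ be the number of distinct restrictions of $\CER$-safe filters on $n$ items to the menus of size at most three. By Lemma~\ref{L:peel}, such a restriction is determined by
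\begin{itemize}
\item the item $r$, the set $H$, and the sets $V\subseteq G$, with at most $n\cdot n^2\cdot3^n$ possibilities;
\item its values on subsets of $X\setminus r$, with at most $N_{n-1}$ possibilities;
\item its values on the pairs containing $r$, with at most $3^n$ possibilities;
\item its values on the at most $2n$ triples that contain $r$ and meet $H$, with at most $7^{2n}$ possibilities.
\end{itemize}
So $N_n\leq n^3\,441^nN_{n-1}$, and $\log N_n=O(n^2)$.

If $c\in\CER$ and $r=\max(A,\gg)$, then $c(A)$ is the only $x\in A$ such that $c(\{r,x,y\})=x$ for all $y\in A$. A choice $c_{\Gamma,\rhd}$ with $\Gamma$ safe is therefore determined by $\rhd$, by a conspicuity order for it, and by the values of $\Gamma$ on menus of size at most three. Hence $|\CER^\circ|\leq(n!)^2N_n=2^{O(n^2)}$.

\step{The lower bound}
In \eqref{E:PC}, fix $\gg$ and let $\rhd$ be its reverse. For $r\gg a$ we have $c(ra)=a$ if and only if $a\in I_r$. This gives $2^{\binom n2}$ distinct choices in the core.

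\step{The size of the model}
Only the restriction of $\rhd_z$ to $z$ and the less conspicuous items matters. Conversely, fix $\gg$, and let each $\rhd_z$ rank the less conspicuous items in any order, above $z$. These orders are revealed by choices from triples. Thus
\[
\prod_{k=1}^{n-1}k!\ \leq\ |\CER|\ \leq\ n!\prod_{k=1}^{n}k!\,,
\]
and both bounds have logarithm $\frac12n^2\log n+O(n^2)$.

\step{The threshold}
The case $n\leq2$ is trivial. Let $c\in\CER$ on $X=\{r,a,b\}$, where $r$ is the most conspicuous item and $c(ab)=a$. Then $c$ is generated by the preference $\rhd_r$ and the filter \eqref{E:PC} with order $r,a,b$, $I_r=\{a,b\}$, and $I_a=\varnothing$.

Let $n\geq4$, and take $c\in\CER$ with a representation in which
\[
r\gg b\gg a\gg d,\qquad a\rhd_r b\rhd_r d\rhd_r r,\qquad d\rhd_b a\rhd_b b,\qquad a\rhd_a d.
\]
Then
\[
c(rabd)=a,\quad c(rbd)=b,\quad c(abd)=c(bd)=c(rd)=d,\quad c(ad)=a.
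\]
Suppose $c=c_{\Gamma,\rhd}$ for an attention filter $\Gamma$. Since $b$ is a switcher at $abd$, it is considered there, and $d\rhd b$. Hence $d\notin\Gamma(rbd)$. Since $r$ is a switcher at $rbd$, we get $\Gamma(rbd)=\{r,b\}$.

Move $b$ to the bottom of $\rhd$, and let $c'$ be the choice now generated by $\Gamma$. It agrees with $c$ wherever $c$ does not select $b$, and $c'(rbd)=r$. For $c'$, the item $r$ is a switcher at $rabd$, and $b$ is a switcher at $rbd$. A representation of $c'$ would make each of $r,b$ more conspicuous than the other. So $\Gamma$ is not $\CER$-safe, and $c\notin\CER^\circ$. \qed

\proofof{Theorem~\ref{T:nest}}
Let $K_\succ$ satisfy (L), fix $\rhd$, and let $c$ be the generated choice. By induction on $n$, it suffices to find an item $r$ such that $c$ maximizes a single linear order on the menus containing $r$. We may then declare $r$ the most conspicuous item.

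The \textit{height} of a block is the length of the longest $\succ$-path of blocks starting from it. Let $C$ be a block of maximum height $h$, chosen to be a triangle if possible. Let $I$ be the set of items tied with $C$. No other block shades $C$, so $C$ shades every item outside $C\cup I$.

We claim that the items of $I$ are pairwise tied. Suppose $u\succ v$ with $u,v\in I$. If $C$ is a triangle, (L) applied to an arc $x\succ z$ of $C$ gives $v\succ z$, contrary to $v\in I$. So $C=\{x\}$. If $h>0$, take $z$ shaded by $x$ in a block of height $h-1$. Then $z\notin I$, so $z$ and $v$ lie in different blocks, and (L) gives $v\succ z$. Thus the block of $v$ has height $h$, and this is trivially true if $h=0$. By maximality, $u$ lies in the same block. That block is a triangle of height $h$, contrary to the choice of $C$. This proves the claim.

It follows that $K_\succ(A)=K_\succ(A\cap C)\cup(A\cap I)$ whenever $A$ meets $C$. If $C=\{r\}$, put $J=I\cup r$. If $C$ is a triangle, let $p$ be its $\rhd$-best item, let $r\in C$ be shaded by $p$, and put $J=I\cup\{p,r\}$. In this case, for $A\ni r$, the $\rhd$-best item of $K_\succ(A\cap C)$ is $p$ if $p\in A$, and $r$ otherwise. In both cases $c(A)=\max(A\cap J,\rhd)$ for all $A\ni r$. Any linear order that ranks $J$ first, according to $\rhd$, is as required. \qed

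\end{document}
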